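\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\real}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\RP}{\mathbb{R}P}
\newcommand{\U}{\mathcal{U}_{pc}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\Ee}{\mathcal{E}}
\newcommand{\trdeg}{\operatorname{trdeg}}
\newcommand{\Fr}{\operatorname{Fr}}
\newcommand{\Sq}{\operatorname{Sq}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{procedure}[theorem]{Procedure}

\begin{document}

\title{Global Nash realizations in Euclidean space can need almost twice the minimal dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nash systems are control systems given by analytic semi-algebraic functions. For finitely many input values, a response map of transcendence degree $d$ has, after a shift, a local Nash realization with $d$ state variables. We ask how many variables a global realization needs if its state-space is an open subset of $\real^n$. When a global realization on a Nash manifold of dimension $d$ exists, $2d$ variables suffice. We prove that the factor two cannot be lowered. For infinitely many $d$ we construct a response map with two input values, scalar output and transcendence degree $d$, realized on a compact Nash manifold of dimension $d$, all of whose global smooth realizations on open subsets of $\real^n$ satisfy $n\ge 2d-35d^{3/4}$. These realizations need not be reachable or observable. For every large $d$ the construction gives $n\ge \frac32 d-29d^{3/4}$.
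\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

A Nash system is a non-linear control system whose vector fields and output map are analytic and semi-algebraic. The class contains the polynomial systems and the power-law models of systems biology. Its realization theory was developed in \cite{NPS}, with Nash manifolds as state-spaces. N\v{e}mcov\'a and Petreczky \cite{NP} work instead with open subsets of $\real^n$, that is, with models written as $n$ differential equations in $n$ unconstrained variables. They prove that if the set of input values is finite and the observation algebra of a response map $p$ has transcendence degree $d$, then some arbitrarily short shift of $p$ has a local realization with $n=d$. They express the hope that their results have global versions.

Here we determine by what factor the equality $n=d$ can fail for maps that are globally realized on a $d$-dimensional Nash manifold. Some loss is easy to see: the signal $\cos t$ has transcendence degree one, and no equation on an interval generates it for all times. On the other hand, Whitney's embedding theorem moves such a realization to an open subset of $\real^{2d}$.

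One might expect the classical non-embedding theorems to show that $2d$ is sharp. They do not, because a realization may have redundant variables. The standard manifolds that need almost $2d$ dimensions are products of real projective spaces \cite{Massey}. A system on such a product lifts to a product of spheres, which is a hypersurface, so $d+1$ variables suffice. Likewise, a system on a complex projective space lifts to a sphere and needs at most $d+2$ variables. A lower bound requires a manifold whose obstruction persists in every covering and every fibre bundle over it, including bundles with non-compact fibres of large dimension.

Our results are these.
\\
1) Let $s\ge5$ and $d\ge 2^s+32\cdot2^{3s/4}$. There is a response map with two input values, scalar output and transcendence degree $d$, which is globally realized on a compact Nash manifold of dimension $d$, and for which every global smooth realization on an open subset of $\real^n$ has
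\[ n\ge d+2^s-2\cdot 2^{3s/4}. \]
The same bound holds for all its shifts.
\\
2) Among the maps globally realized on Nash manifolds of dimension $d$, the largest number of Euclidean variables needed lies between $\frac32d-29d^{3/4}$ and $2d$. It is at least $2d-35d^{3/4}$ for infinitely many $d$.
\\
3) For infinitely many $d$ there is a closed $d$-manifold over which no smooth fibre bundle has a total space that immerses in dimension less than $2d-O(d^{3/4})$.

The bounds are asymptotic in nature, and the ratio two is approached only along dimensions a little above powers of two.

Minimal realizations on manifolds go back to Sussmann \cite{Sussmann} and Jakubczyk \cite{Jak}. Closest to our question is the work of Kvalheim and Sontag \cite{KS}. They note that exact encoding of a manifold in $\real^n$ amounts to an embedding, and they use covering spaces to represent dynamics in Euclidean space for all times. Whitney's theorem is applied to neural differential equations in \cite{KK}. In topology, the degrees in which normal Stiefel--Whitney classes can be non-zero are studied in \cite{Massey,DW}, and the relations among these classes were determined by Brown and Peterson \cite{BP}. These results concern the manifold itself and not the spaces that fibre over it.

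Our obstruction is a normal Stiefel--Whitney class of almost top degree whose image in the cohomology of the loop space is non-zero. That such a class might exist is suggested by \cite{BP} and by Mahowald's bundle over $\Omega^2S^3$ \cite{Mahowald}. We start from a $k$-manifold $Q$ on which the class of degree $k-1$ is indecomposable. This is only the first of many necessary conditions, and all of them can be met in a space $B\supset Q$ that fits in a manifold three times as large. We then form words of length $m$ and allow a few letters to lie outside $Q$. Every four such letters remove one more order of obstruction, and there are only $O(\sqrt{mk})$ orders. For $m$ much larger than $k$, the cost of these letters is negligible.

Section~\ref{sec:not} fixes the notation, and Section~\ref{sec:top} reduces the lower bound to topology. The spaces of words are studied in Section~\ref{sec:words} and mapped into manifolds in Section~\ref{sec:thick}. Section~\ref{sec:red} constructs the required manifold, and Section~\ref{sec:min} proves the bounds. The classical theorems that we use are stated in the Appendix.

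%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Notation and terminology}\label{sec:not}

For systems we follow \cite{NP}. The set $U$ of input values is finite, and $\U$ is the set of inputs $u=(\alpha_1,t_1)\cdots(\alpha_l,t_l)$ with $\alpha_i\in U$ and $t_i\ge0$. A response map $p$ is a vector-valued map on an admissible subset of $\U$ that is analytic in the durations $t_i$. Our examples are defined on all of $\U$. The shift of $p$ by $u$ is $p_u(v)=p(uv)$. The observation algebra $A_{obs}(p)$ is the smallest real algebra that contains the components of $p$ and is closed under the operators $D_\alpha g(u)=\frac{d}{dt}g(u(\alpha,t))|_{t=0+}$.

Smooth means $C^\infty$. A Nash manifold is a connected semi-algebraic analytic submanifold of a Euclidean space, and a Nash map is an analytic map with semi-algebraic graph.

\begin{definition}
A \emph{smooth system} $\Sigma=(X,f,h,x_0)$ consists of a smooth manifold $X$, smooth vector fields $f_\alpha$, $\alpha\in U$, a smooth output map $h$ and a point $x_0\in X$. It is a \emph{Nash system} if $X$, the $f_\alpha$ and $h$ are Nash. It is a \emph{global realization} of $p$ if, for every $u$ in the domain of $p$, the trajectory from $x_0$ under $u$ exists and its endpoint $x_\Sigma(u)$ satisfies $h(x_\Sigma(u))=p(u)$.
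\end{definition}

\begin{definition}
Let $N(d)$ be the least integer with the following property. Every response map with a global Nash realization on a manifold of dimension $d$ has a global Nash realization on an open connected semi-algebraic subset of some $\real^n$ with $n\le N(d)$.
\end{definition}

Homology and cohomology have coefficients in $\F$. A complex is a CW complex, and base points are vertices. A stable vector bundle is identified with a map to $BO$. The stable normal bundle of a manifold $Y$ is $\nu_Y$, and $\bar w_j(Y)=w_j(\nu_Y)$. A submanifold is \emph{framed} if its normal bundle is trivial. In that case the stable normal bundle of the ambient manifold restricts to that of the submanifold.

\begin{definition}
Let $Z$ be a pointed space and $j\ge2$. A class in $H_j(Z)$ is a \emph{suspension class} if it comes from $H_j(S^1\wedge A)$ under a pointed map $S^1\wedge A\to Z$, with $A$ a finite complex. A class $c\in H^j(Z)$ \emph{survives looping} if it is non-zero on some suspension class. Equivalently, its cohomology suspension $\sigma c\in H^{j-1}(\Omega Z)$ is non-zero.
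\end{definition}

Suspension classes form a subspace, as one sees by taking wedges.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Reduction to topology}\label{sec:top}

\begin{procedure}\label{proc:sys}
Let $Y$ be a closed connected smooth manifold of positive dimension.
\begin{enumerate}
\item Present $Y$ as a Nash manifold in some $\real^r$ (Theorem~\ref{thm:nash}). Fix $y_0\in Y$, and let $\Pi_y$ be the orthogonal projection onto $T_yY$.
\item Choose a trigonometric polynomial $c:S^1\to\real^r$ with $c((2l-1)\pi/r)=e_l$ and $c(2l\pi/r)=-e_l$ for $l=1,\dots,r$, where $e_1,\dots,e_r$ is the standard basis.
\item For $U=\{0,1\}$ and $(\theta,y)\in S^1\times Y$ put
\begin{gather*}
f_0=(1,0),\qquad f_1=(0,\Pi_yc(\theta)),\\
h=\cos\theta+\sum_{l=1}^r y_l\cos((l+1)\theta).
\end{gather*}
\item Let $\Sigma_Y=(S^1\times Y,f,h,(0,y_0))$, and let $p^Y:\U\to\real$ be its response map.
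\end{enumerate}
\end{procedure}

With $S^1$ the unit circle in $\real^2$, this is a Nash system on a compact manifold. The following obstruction will be applied to its realizations.

\begin{proposition}\label{prop:obs}
Suppose that $\bar w_j(Y)$ survives looping. Let $X$ be a parallelizable $n$-manifold and $\rho:X\to Y$ a submersion with the following property. For every finite complex $A$, every map
\[\gamma:(A\times[0,1],A\times\{0,1\})\to(Y,y_0)\]
is homotopic, relative to $A\times\{0,1\}$, to $\rho\circ\Gamma$ for some $\Gamma:A\times[0,1]\to X$. Then $n\ge\dim Y+j-1$.
\end{proposition}
\begin{proof}
Suppose that $n-\dim Y<j-1$. Since $\rho^*TY\oplus\ker d\rho$ is trivial, $\rho^*\nu_Y$ is represented by a bundle of rank $n-\dim Y$. Hence $\rho^*\bar w_j(Y)=0$ in $H^j(X)$. The fibre $F=\rho^{-1}(y_0)$ is a manifold of dimension less than $j-1$, so $H^j(X,F)\to H^j(X)$ is injective. Therefore $\bar w_j(Y)$, viewed in $H^j(Y,y_0)$, pulls back to zero in $H^j(X,F)$. As $\Gamma$ maps $A\times\{0,1\}$ into $F$, the class pulls back to zero under every $\gamma$. So it does not survive looping, a contradiction.
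\end{proof}

\begin{theorem}\label{thm:sys}
The map $p^Y$ of Procedure~\ref{proc:sys} satisfies $\trdeg A_{obs}(p^Y)=\dim Y+1$. If $\bar w_j(Y)$ survives looping, then every global smooth realization of a shift of $p^Y$ on a parallelizable $n$-manifold has $n\ge\dim Y+j-1$.
\end{theorem}
\begin{proof}
We first steer $\Sigma_Y$. For $s\in\real^r$ write $s_l^\pm=\max(\pm s_l,0)$, and let $v(s)$ be the concatenation, for $l=1,\dots,r$, of the inputs
\[(0,\pi/r)(1,s_l^+)(0,\pi/r)(1,s_l^-).\]
It takes $(0,y)$ to $(0,E(y,s))$, where $E(y,s)=\varphi_r^{s_r}\circ\dots\circ\varphi_1^{s_1}(y)$ and $\varphi_l$ is the flow of $y\mapsto\Pi_ye_l$. The derivative of $E(y,\cdot)$ at $0$ is $\Pi_y$. Apply the inverse function theorem to $(y,s)\mapsto(y,E(y,s))$ along the zero section of $TY$. This gives a continuous map $s(y,y')$, defined near the diagonal, with
\[ s(y,y)=0,\qquad E(y,s(y,y'))=y'. \]
Since $Y$ is connected, every state of $\Sigma_Y$ can be reached from every other.

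Polynomials in $\partial_\theta^2$ separate the frequencies in $h$. So the algebra generated by the Lie derivatives $f_0^ih$ contains $\cos\theta$, $\sin\theta$, $y_l\cos((l+1)\theta)$ and $y_l\sin((l+1)\theta)$. It therefore contains $y_l$, and we may write
\[ y=G(h,f_0h,\dots,f_0^ih) \]
with a polynomial map $G$. As all states are reachable, $A_{obs}(p^Y)$ is isomorphic to an algebra of Nash functions on $S^1\times Y$ that contains the coordinates. This gives the transcendence degree.

Now take a global realization of a shift of $p^Y$. Apply to it an input that returns $\Sigma_Y$ to its initial state. This gives a global realization $\Sigma=(X,f',h',x_0')$ of $p^Y$ on the same manifold. Write $(\theta(u),y(u))=x_{\Sigma_Y}(u)$. Differentiating $p^Y(u(0,t))$ at $t=0+$ shows that the map
\[G(h',f'_0h',\dots,(f'_0)^ih'):X\to\real^r\]
sends $x_\Sigma(u)$ to $y(u)$. Compose it with the retraction of a tubular neighbourhood of $Y$. We obtain a smooth map $\rho$ from an open neighbourhood of the reachable set of $\Sigma$ to $Y$, with
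\begin{equation}\label{eq:rho}
\rho(x_\Sigma(u))=y(u)\qquad(u\in\U).
\end{equation}

Append further pieces to $u$ in \eqref{eq:rho} and differentiate in their durations. It follows that each iterated Lie derivative of $\rho$ at $x_\Sigma(u)$ equals the corresponding derivative of $y$ at $x_{\Sigma_Y}(u)$. Lie brackets are linear combinations of such derivatives. Hence $d\rho$ sends the value of $\operatorname{ad}_{f'_0}^lf'_1$ at $x_\Sigma(u)$ to $\Pi_{y(u)}c^{(l)}(\theta(u))$. The curve $c$ is analytic and its values span $\real^r$, so its derivatives of orders $l\ge0$ at any one point span $\real^r$. Thus $\rho$ is a submersion on an open set $X'$ containing the reachable set.

It remains to check the lifting property of Proposition~\ref{prop:obs} for $X'$. Given $\gamma$ and a large integer $\ell$, let $u_a$, $a\in A$, be the concatenation for $i=1,\dots,\ell$ of
\[ v\bigl(s(\gamma(a,\tfrac{i-1}{\ell}),\gamma(a,\tfrac{i}{\ell}))\bigr). \]
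This input has $4r\ell$ pieces. Their values do not depend on $a$, and their durations are continuous in $a$. Let $\Gamma(a,\cdot)$ be the trajectory of $\Sigma$ under $u_a$, parametrized so that each piece takes time $1/(4r\ell)$. Then $\Gamma$ is continuous. By \eqref{eq:rho}, $\rho\circ\Gamma$ agrees with $\gamma$ at the times $i/\ell$ and tends to $\gamma$ uniformly as $\ell\to\infty$. For large $\ell$ the two maps are therefore homotopic relative to $A\times\{0,1\}$.
\end{proof}

Local lifting of paths by concatenated flows is a familiar device in geometric control, see for instance \cite{BL}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Extension to words}\label{sec:words}

In Sections~\ref{sec:words}--\ref{sec:red}, the numbers $k\ge4$ and $m\ge1$ are powers of two, and
\[ j=m(k-1),\qquad S=S^1\wedge\RP^{k-2}. \]
The manifold in the next proposition can also be obtained from \cite{BP}. We give a direct argument.

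\begin{proposition}\label{prop:seed}
There are a closed connected $k$-manifold $Q$, a finite connected $k$-dimensional complex $B\supseteq Q\vee S$ and a stable bundle $\beta$ on $B$ such that
\begin{itemize}
\item[(i)] $\beta|_Q=\nu_Q$ and $w_{k-1}(\beta|_S)\ne0$,
\item[(ii)] the image of $H_*(S)$ in $H_*(B)$ is contained in the image of $H_*(Q)$.
\end{itemize}
\end{proposition}
\begin{proof}
For $i\ge1$ let $s_i\in H_i(BO)$ be the functional that is $1$ on $w_i$ and $0$ on decomposable classes. Let $\tau$ be the Thom class of $MO$, and let $x$ generate $H^1(\RP^\infty)$. Define $\phi:H^*(MO)\to x^{-1}\F[x]$ by $\phi(\tau)=x^{-1}$ and $\phi(\tau c)=s_i(c)x^{i-1}$ for $c\in H^i(BO)$, $i\ge1$. We have $\Sq^l\tau=\tau w_l$. Modulo decomposables, Wu's formula reads $\Sq^lw_i\equiv\binom{i-1}{l}w_{i+l}$. Hence $\phi$ commutes with the Steenrod squares. So does the map
\[H^*(MO)\otimes\F[x]\to\F[x]\]
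that sends $a\otimes x^l$ to $\phi(a)x^l$ for $l\ge1$ and to $0$ for $l=0$.

For $1\le l\le k-1$ the numbers $l$ and $k-1-l$ have no common binary digit, so $\Sq^lx^{k-1-l}=0$. Taking the coefficient of $x^{k-1}$ thus gives a functional on $H^k(MO\wedge\RP^\infty_+)$ that vanishes on the images of all $\Sq^l$, $l>0$. By Theorem~\ref{thm:thom} it is represented by a closed $k$-manifold $Q$ with a class $x\in H^1(Q)$. Connected sums make $Q$ connected. By construction, $\nu_Q$ sends $x^{k-i}\cap[Q]$ to $s_i$ for $1\le i\le k-1$.

Let $H$ and $H'$ be the non-trivial line bundles on $S^1$ and $\RP^{k-2}$, and let $t=w_1(H)$. The stable bundle $\xi=(H-1)\otimes(H'-1)$ on $S$ has total Stiefel--Whitney class
\[ \frac{1+t+x}{(1+t)(1+x)}=1+t(x+x^2+\cdots), \]
so $w_{k-1}(\xi)\neq0$. Cup products of positive-degree classes vanish on $S$. Therefore $\xi$ maps $H_i(S)$ into the span of $s_i$ for $1\le i\le k-1$.

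Attach cells of dimension at most $k$ to $Q\vee S$ so that $\nu_Q\vee\xi$ extends to a $k$-connected map to $BO$. This map is injective on $H_i$ for $i<k$, so (ii) holds in the enlarged complex. It then already holds in a finite connected subcomplex $B$.
\end{proof}

We replace $B$ by the telescope
\[ K=([0,3]\times *)\cup([3,4]\times Q)\cup(4\times B) \]
inside $[0,4]\times B$, with base point $(0,*)$. The first coordinate is called the \emph{height}. Put
\begin{align*}
K_0&=([0,3]\times*)\cup(3\times Q),\\
K_1&=K_0\cup([3,4]\times*)\cup(4\times S).
\end{align*}
Then $K\simeq B$, $K_0\simeq Q$ and $K_1\simeq Q\vee S$. By (ii), $H_*(K_0)$ and $H_*(K_1)$ have the same image in $H_*(K)$.

For a pointed complex $Z$, the James construction $J_m(Z)$ \cite{James} is the space of words of at most $m$ letters from $Z$, where the base point is identified with the empty word. The next statement is a form of the classical relation between squares and the homology suspension \cite{KA}.

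\begin{proposition}\label{prop:square}
Let $z\in H_i(Z)$, $i\ge2$, be a suspension class. Then the image $z^m\in H_{mi}(J_m(Z))$ of $z\times\dots\times z$ is a suspension class.
\end{proposition}
\begin{proof}
Concatenation induces maps $J_2(J_l(Z))\to J_{2l}(Z)$, and $m$ is a power of two. So it suffices to treat $m=2$. By naturality we may take $Z=S^1\wedge A$, with $z$ the suspension of $a_*\in H_{i-1}(A)$.

Write points of $Z$ as $[t,a]$ with $t\in\real$, where $[t,a]$ is the base point unless $0<t<1$. Let $A_2$ be $[0,1]\times A\times A$ with $(1,a,a')$ and $(0,a',a)$ identified. For $t\in[0,2]$, the formula
\[ (t,(s,a,a'))\mapsto[t-s,a]\,[t+s-1,a'] \]
defines a pointed map $S^1\wedge A_2\to J_2(Z)$. Indeed, the word is empty for $t=0$ and $t=2$. For $s=0$ and $s=1$ it has at most one letter, and the two values agree under the identification.

The class $a_*\times a_*$ is invariant under the swap. So some class in $H_{2i-1}(A_2)$ maps to $[0,1]\times a_*\times a_*$ in $H_{2i-1}(A_2,A\times A)$. The map $(t,s)\mapsto(t-s,t+s-1)$ covers the open unit square exactly once. Hence the resulting suspension class in $J_2(Z)$ has the same image as $z^2$ in $H_{2i}(J_2(Z)/Z)$. The difference comes from $H_{2i}(Z)$, and so is a suspension class too.
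\end{proof}

For a pointed subcomplex $K'\subseteq K$, let $J^i(K')\subseteq J_m(K)$ be the subcomplex of words with at most $i$ letters outside $K'$. Thus $J^0(K')=J_m(K')$.

\begin{proposition}\label{prop:ghost}
For every $i\ge0$ the inclusion
\[ (J^i(K_1),J^i(K_0))\to(J^{i+2}(K_1),J^{i+2}(K_0)) \]
is zero in homology.
\end{proposition}
\begin{proof}
We first show, for any pointed subcomplex $K'$, that
\begin{itemize}
\item[(a)] a class in $H_*(J^i(K'))$ that vanishes in $J_m(K)$ vanishes in $J^{i+1}(K')$,
\item[(b)] the image of $H_*(J^i(K'))$ in $H_*(J_m(K))$ depends only on $i$ and the image of $H_*(K')$ in $H_*(K)$.
\end{itemize}
Let $C'\subseteq C$ be the kernels of the augmentations of the cellular chain complexes of $K'$ and $K$. The cellular chain complex of $J_m(K)$ is $\bigoplus_{l=0}^mC^{\otimes l}$. That of $J^i(K')$ is spanned by the tensors with at most $i$ factors outside $C'$. Call this the filtration $i$.

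Choose a space $H'$ of cycles of $C'$ that maps isomorphically onto the image of $H_*(C')$ in $H_*(C)$. Extend it to a space $H$ of cycles representing $H_*(C)$. The projection of the cycles of $C$ onto $H$ along the boundaries sends the cycles of $C'$ into $H'$. Extend it by zero on a complement of the cycles in $C'$, and then arbitrarily, to a linear map $\varpi:C\to H$. This is a chain map with $\varpi(C')\subseteq H'$, and it is homotopic to the identity by some homotopy $\eta$.

The map $\varpi^{\otimes l}$ preserves the filtration. It is homotopic to the identity by $\sum_a\varpi^{\otimes a}\otimes\eta\otimes1^{\otimes(l-a-1)}$, which raises the filtration by at most one. So a cycle of filtration $i$ is homologous, within filtration $i+1$, to its image in $\bigoplus_lH^{\otimes l}=H_*(J_m(K))$. This proves (a). It also shows that the image in (b) is spanned by the tensors in $\bigoplus_l H^{\otimes l}$ with at most $i$ factors outside $H'$, which proves (b).

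Now let $z\in H_*(J^i(K_1),J^i(K_0))$. Its boundary vanishes in $J_m(K)$, and hence in $J^{i+1}(K_0)$ by (a). So the image of $z$ at level $i+1$ comes from some $z_1\in H_*(J^{i+1}(K_1))$. By (b), some $z_0\in H_*(J^{i+1}(K_0))$ has the same image in $J_m(K)$ as $z_1$. By (a), $z_1-z_0$ vanishes in $J^{i+2}(K_1)$. Hence $z$ vanishes at level $i+2$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Thickening}\label{sec:thick}

We now map $J_m(K)$ to a manifold in such a way that a letter in $K_0$ costs $k$ dimensions and any other letter costs
\[ b=3k+1. \]
The construction is inspired by the multiple-point picture of the James construction \cite{KoS}. For a real polynomial $g$ and $z\in\real$, put
\[ [g]_z=(g(z),g'(z),\dots,g^{(b-1)}(z))\in\real^b. \]
We use Hermite interpolation: at distinct points, initial segments of derivatives of total length at most $D$ can be prescribed by a polynomial of degree less than $D$.

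\begin{procedure}\label{proc:thick}
Let $Q$, $B$ and $\beta$ be as in Proposition~\ref{prop:seed}.
\begin{enumerate}
\item Find a $b$-manifold $P$ and a map $\iota:B\to P$ with $\iota^*\nu_P=\beta$, which embeds $Q$ smoothly with a tubular neighbourhood $Q\times\real^{b-k}$.
\item Choose a smooth map $q=(q',q''):P\to\real^k\times\real^{b-k}$ with $q(y,v)=(q_0(y),v)$ for $y\in Q$ and $|v|<1$. Here $q_0:Q\to\real^k$ restricts to a chart centred at $*$. Let $V\subseteq P$ be an open neighbourhood of $\iota(*)$ on which $q$ is a diffeomorphism onto an open set.
\item Embed $\Lambda=J_m([0,4])$ in $\real^{2m+1}$ as a retract of an open set $\Oo$. Each $\lambda\in\Oo$ retracts to a word $t_1\cdots t_l$ with all $t_i>0$. Its $i$th \emph{letter} $e=(\lambda,i)$ has height $t(e)=t_i$ and position $z_0(e)=t_1+\dots+t_{i-1}+t_i/2$. Let $\Ee$ be the space of all letters, embedded in $\Oo\times\real^2$ by $(\lambda,t,z_0)$.
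\item Choose smooth functions $z,a',a''$ on $\Ee$ such that $|z-z_0|<t/2$ and
\begin{align*}
a'&=1\text{ on }\{t\le2\},& a'&=0\text{ on }\{t\ge3\},\\
a''&=1\text{ on }\{t\le3\},& a''&=0\text{ on }\{t=4\}.
\end{align*}
\item Let $W$ be the set of triples $(\lambda,g,(y_e))$ of the following kind. Here $\lambda\in\Oo$, and $g$ is a polynomial of degree less than $mb$. Each letter $e$ of $\lambda$ with $t(e)>1$ has a label $y_e\in P$ satisfying
\begin{equation}\label{eq:jet}
[g]_{z(e)}=\bigl(a'(e)q'(y_e),\,a''(e)q''(y_e)\bigr).
\end{equation}
Each letter with $t(e)=1$ satisfies $[g]_{z(e)}\in q(V)$.
\item Define $\Phi:J_m(K)\to W$ as follows. A word $(t_1,y_1)\cdots(t_l,y_l)$ goes to $\lambda=t_1\cdots t_l$, $g=0$, with label $\iota(y_i)$ on the $i$th letter whenever $t_i>1$.
\end{enumerate}
\end{procedure}

\begin{theorem}\label{thm:thick}
Procedure~\ref{proc:thick} can be carried out. After restriction to a neighbourhood of the image of $\Phi$, the set $W$ is a smooth manifold, and $\Phi$ is continuous. Moreover:
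\begin{itemize}
\item[(i)] the bundle $\zeta=\Phi^*\nu_W$ pulls back to $\beta\times\dots\times\beta$ on $(4\times B)^m$,
\item[(ii)] for each $i\ge0$, the set $\Phi(J^i(K_0))$ lies in a framed submanifold $W_i\subseteq W$ of dimension
\[2m+1+mk+\min(i,m)(2k+1).\]
\end{itemize}
\end{theorem}
\begin{proof}
For step 1), embed $B$ in $\real^{2k+1}$ as a retract of an open set. The stable bundle $-\beta$ is represented by a bundle of rank $k$ on $B$. Pull it back to the open set, make it smooth, and let $P$ be its total space. Since $b\ge2k+1$, we can deform $\iota$ so that it embeds $Q$ smoothly. The normal bundle of $Q$ in $P$ is stably trivial because $\beta|_Q=\nu_Q$. Its rank exceeds $k$, so it is trivial. Step 2) follows by extension.

In step 3), $\Lambda$ is a finite complex of dimension $m$, so $\Oo$ exists. The words close to a given word of $\Lambda$ arise by perturbing its heights and inserting letters of small height. Thus $\Ee\to\Oo$ is a local homeomorphism, and $\Ee$ is a smooth manifold. The functions in step 4) exist by smooth approximation and partitions of unity. The intervals $(z_0-t/2,z_0+t/2)$ of the letters of one $\lambda$ are disjoint. Hence these letters have distinct values of $z$.

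Next we give charts for $W$. Fix $\lambda_0\in\Oo$, and let $e_1,\dots,e_l$ be its letters of height at least $1$. Call $e_i$ \emph{marginal} if its height at $\lambda_0$ is exactly $1$. Continue the $e_i$ over a neighbourhood $\Oo_0$ of $\lambda_0$ on which the marginal ones have height less than $2$, the remaining $e_i$ have height greater than $1$, and all other letters have height less than $1$. Let
\[W(\lambda_0)\subseteq\Oo_0\times\real^{mb}\times P^l\]
be the set of solutions of \eqref{eq:jet} for $e_1,\dots,e_l$ whose marginal labels lie in $V$. By Hermite interpolation, the derivative of these equations with respect to $g$ is onto. So $W(\lambda_0)$ is a manifold of dimension $2m+1+mb$.

A marginal label equals $q^{-1}([g]_{z(e_i)})$. Hence forgetting the labels of height at most $1$ maps $W(\lambda_0)$ injectively into $W$. These images cover $W$. Near a point of $W(\lambda_0)$ lying over $\lambda_1$, the manifolds $W(\lambda_0)$ and $W(\lambda_1)$ differ only by open conditions and by the labels of the $e_i$ of height less than $1$ at $\lambda_1$. Those labels are smooth functions of $(\lambda,g)$. So the charts are smoothly compatible. Two distinct points are separated by $\lambda$, by $g$, or by a label of height greater than $1$, so $W$ is Hausdorff.

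The right-hand side of \eqref{eq:jet} vanishes for the labels in step 6). Indeed, if $t_i<3$ then $y_i=*$. If $3\le t_i<4$ then $a'=0$ and $y_i\in Q$. If $t_i=4$ then $a'=a''=0$. Thus $\Phi$ is well defined. It is continuous in the charts, where the marginal labels are constantly $\iota(*)$. Its image is compact, and we keep only finitely many charts that cover it.

For (i), the set $(4\times B)^m$ is mapped into the single chart $W(4\cdots4)$, with labels given by $\iota\times\dots\times\iota$. This chart is a framed submanifold of $\Oo_0\times\real^{mb}\times P^m$, which gives the claim.

For (ii) we may assume $i\le m$. Put $D=mk+i(b-k)$. Let $\psi:W\to\real^{mb-D}$ record the coefficients of $g$ in degrees at least $D$, and let $W_i$ be the set of regular points of $\psi$ in $\psi^{-1}(0)$. This is a framed submanifold of dimension $2m+1+D$. We must show that $\psi$ is regular at the image of every word in $J^i(K_0)$.

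Work in the chart centred at that image. For a letter in $K_0$ we have $a''=1$, and its label has coordinates $(y,v)\in Q\times\real^{b-k}$. The first $k$ equations of \eqref{eq:jet} do not involve $v$, and the other $b-k$ equations just determine $v$. Keep $\lambda$, these coordinates $y$, and the labels of the letters outside $K_0$ fixed. Then $g$ is subject to $k$ Hermite conditions for each letter in $K_0$ and $b$ conditions for each other letter. There are at most $D$ conditions in all. So any variation of the coefficients of degree at least $D$ can be compensated by the lower coefficients and the coordinates $v$. Hence $d\psi$ is onto.
\end{proof}

\begin{corollary}\label{cor:surv}
The restriction of $w_j(\zeta)$ to $J^0(K_1)=J_m(K_1)$ survives looping.
\end{corollary}
\begin{proof}
The top class $z$ of $4\times S$ is a suspension class in $K_1$. By Proposition~\ref{prop:square}, $z^m$ is a suspension class in $J_m(K_1)$. By Theorem~\ref{thm:thick}(i) and the Whitney formula, $\langle w_j(\zeta),z^m\rangle=\langle w_{k-1}(\beta),z\rangle^m=1$.
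\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Dimension reduction}\label{sec:red}

Corollary~\ref{cor:surv} gives a surviving class on $W$, whose dimension is about $3j$. We transfer it to a manifold built from $W_i$ with $i$ small.

For a space $Z$ with a stable bundle, let $\Fr Z$ be the associated principal $O$-bundle, which is the homotopy fibre of $Z\to BO$. For a manifold we use the stable normal bundle. If $Z$ is pointed, there is a fibration sequence
\begin{equation}\label{eq:fib}
\Omega Z\to\Omega BO\simeq O\to\Fr Z\to Z.
\end{equation}
The next proposition is an instance of the ghost lemma, cf.\ \cite{Christensen}. What matters for us is that the number of maps needed is only the square root of the degree.

\begin{proposition}\label{prop:frame}
Let $(Z_0,Z_0')\subseteq\dots\subseteq(Z_{2L},Z_{2L}')$ be pairs of finite complexes with a stable bundle on $Z_{2L}$. Suppose that each of the $2L$ inclusions is zero in homology. Then
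\[ H_i(\Fr Z_0,\Fr Z_0')\to H_i(\Fr Z_{2L},\Fr Z_{2L}') \]
is zero for $i<L(L+1)/2$.
\end{proposition}
\begin{proof}
Let $\tilde Z\to Z$ be the double cover defined by $w_1$. Transfer and projection form a natural exact sequence
\[ H_i(Z,Z')\to H_i(\tilde Z,\tilde Z')\to H_i(Z,Z'). \]
After one inclusion, a class of the cover has zero projection, so it is a transfer. After a second inclusion it vanishes. Thus the $L$ inclusions between the covers with even indices are zero in homology, and also in cohomology.

Now $\Fr Z$ is the homotopy fibre of $\tilde Z\to BSO$. By Theorem~\ref{thm:em}, $H^*(\Fr Z,\Fr Z')$ has a natural increasing filtration whose $s$th quotient, $s\ge0$, is a natural subquotient of
\[ \operatorname{Tor}_s^{\F[w_2,w_3,\dots]}(H^*(\tilde Z,\tilde Z'),\F). \]
Compute this group with the Koszul complex. Its terms involve $s$ distinct exterior generators, and the generator for $w_l$ has total degree $l-1$. So the group vanishes in total degrees below $1+2+\dots+s$. In degree $i<L(L+1)/2$, only $s=0,\dots,L-1$ can therefore occur. Each of the $L$ maps is zero on Tor and so lowers the filtration. Hence their composite is zero. Dualizing gives the claim.
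\end{proof}

\begin{proposition}\label{prop:stable}
Let $F$ be $(\kappa-1)$-connected, $\kappa\ge2$, and let $i\le2\kappa-3$. Let $A$ be a finite complex, and let $g:A\to F$ be zero on reduced homology in degrees at most $i$. If $A'$ is the homotopy fibre of $g$, then $H_i(A')\to H_i(A)$ is onto.
\end{proposition}
\begin{proof}
Let $\hat A\simeq A$ be the space of pairs $(a,\omega)$, where $\omega$ is a path in $F$ starting at $g(a)$. Then $A'\subseteq\hat A$ is given by $\omega(1)=*$. The map
\[ (\hat A,A')\to(A\times F,A\times*),\quad (a,\omega)\mapsto(a,\omega(1)), \]
is a map of pairs fibred over $A$. On the fibres it induces the homology suspension, which is bijective in degrees at most $2\kappa-2$ by Theorem~\ref{thm:susp}. Comparing Serre spectral sequences, we see that the map is injective on $H_i$. The composite
\[H_i(A)\to H_i(\hat A,A')\to H_i(A\times F,A\times*)\]
is induced by $a\mapsto(a,g(a))$. By the K\"unneth formula and the assumption on $g$, it is zero. So the first arrow is zero, and the exact sequence of the pair gives the claim.
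\end{proof}

\begin{theorem}\label{thm:manifold}
Let $k\ge4$ and $m\ge1$ be powers of two, $j=m(k-1)$ and $L=\lceil\sqrt{2j}\,\rceil$. In every dimension that is at least
\[ mk+2m+2+4L(2k+1) \]
there is a closed connected manifold $Y$ such that $\bar w_j(Y)$ survives looping.
\end{theorem}
\begin{proof}
By Corollary~\ref{cor:surv} there is a pointed map $S^1\wedge A\to J^0(K_1)$, with $A$ finite, on which $w_j(\zeta)$ is non-zero. Compose it with $\zeta$, and let $c:A\to\Omega BO\simeq O$ be the adjoint. Then
\begin{equation}\label{eq:nonzero}
c^*\sigma w_j\ne0\quad\text{in }H^{j-1}(A).
\end{equation}
We regard $O$ as the fibre over the empty word, so that $c$ also maps to $\Fr J^0(K_0)$.

The map $c$ factors through $\Omega J^0(K_1)$. By \eqref{eq:fib}, it is null-homotopic in $\Fr J^0(K_1)$. Hence, for $i\le j-1$, the image of $\tilde H_i(A)$ in $H_i(\Fr J^0(K_0))$ consists of boundaries of classes in
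\[ H_{i+1}(\Fr J^0(K_1),\Fr J^0(K_0)). \]
Apply Proposition~\ref{prop:frame} to the pairs $(J^{2l}(K_1),J^{2l}(K_0))$, $l=0,\dots,2L$. Its hypothesis is Proposition~\ref{prop:ghost}, and $j<L(L+1)/2$. It follows that $A\to\Fr J^{4L}(K_0)$ is zero on reduced homology in degrees at most $j-1$. By Theorem~\ref{thm:thick}(ii), the same is true of
\[ A\xrightarrow{\,c\,}O\to\Fr W_{4L}. \]

Let $\delta=\dim W_{4L}$ and $\kappa=\lfloor\delta/2\rfloor$. Since $\delta\ge mk+2m+1\ge j+4$, we have $j-1\le2\kappa-4$. The compact connected set $\Phi(J^{4L}(K_0))$ lies in a compact connected submanifold of $W_{4L}$ of codimension zero. Doubling it if it has boundary, we get a closed connected $\delta$-manifold $M$ that contains it.

By Theorem~\ref{thm:surgery}, surgeries on spheres of dimension less than $\kappa$ turn $M$ into a manifold $M'$ whose normal map to $BO$ is $\kappa$-connected. Let $M_1$ be the trace of these surgeries, a compact connected $(\delta+1)$-manifold with boundary $M\sqcup M'$. It arises from $M'$ by attaching cells of dimension at least $\delta+1-\kappa>\kappa$. So $\nu_{M_1}$ is $\kappa$-connected too, and $\Fr M_1$ is $(\kappa-1)$-connected.

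The map $A\to O\to\Fr M_1$ is still zero on reduced homology in degrees at most $j-1$. Let $A'$ be its homotopy fibre. By Proposition~\ref{prop:stable}, the class \eqref{eq:nonzero} stays non-zero on $A'$. By \eqref{eq:fib}, the map $A'\to O$ factors up to homotopy through $\Omega\nu_{M_1}:\Omega M_1\to O$. Hence $\sigma\bar w_j(M_1)\ne0$.

Let $Y$ be the double of $M_1$. Since $\nu_Y$ restricts to $\nu_{M_1}$, the class $\bar w_j(Y)$ survives looping. Moreover $\dim Y=\delta+1\le mk+2m+2+4L(2k+1)$. Products with spheres give all larger dimensions.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Minimal Euclidean realizations}\label{sec:min}

\begin{theorem}\label{thm:main}
\emph{(i)} Let $s\ge5$ and $d\ge2^s+32\cdot2^{3s/4}$ be integers, and let $U=\{0,1\}$. There is a response map $p:\U\to\real$ with $\trdeg A_{obs}(p)=d$ and a global Nash realization on a compact manifold of dimension $d$, such that the following holds. Every global smooth realization of any shift of $p$ on an open subset of $\real^n$, or on any parallelizable $n$-manifold, satisfies
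\[ n\ge d+2^s-2\cdot2^{3s/4}. \]
\emph{(ii)} For all $d\ge1$,
\[ \tfrac32d-29d^{3/4}\le N(d)\le2d. \]
\emph{(iii)} If $d=\lceil2^s+32\cdot2^{3s/4}\rceil$ with $s\ge5$, then
\[ N(d)\ge2d-35d^{3/4}. \]
In particular, $\limsup_{d\to\infty}N(d)/d=2$.
\end{theorem}
\begin{proof}
\emph{(i)} Put $R=2^{3s/4}$, $k=2^{\lceil s/4\rceil}$ and $m=2^s/k$. Then $k\ge4$, $m\le R$ and $j=2^s-m$. Since $s\ge5$, we have $R>13$ and
\[ L\le\sqrt2\cdot2^{s/2}+1\le1.6\cdot2^{s/2},\quad 2k+1\le4.5\cdot2^{s/4}. \]
Therefore
\[ mk+2m+3+4L(2k+1)\le2^s+32R\le d. \]
Theorem~\ref{thm:manifold} gives a closed connected manifold $Y$ of dimension $d-1$ on which $\bar w_j$ survives looping. Take $p=p^Y$. By Theorem~\ref{thm:sys}, the transcendence degree is $d$, and
\[ n\ge d+j-2\ge d+2^s-2R. \]

\emph{(ii)} Let $(M,f,h,x_0)$ be a global Nash realization of dimension $d$. By Theorem~\ref{thm:nash} we may assume that $M$ is the interior of a compact Nash manifold $\bar M$ with possibly empty boundary. Embed $\bar M$ smoothly in $\real^{2d}$, and approximate the embedding in the $C^1$ topology by a polynomial map. This presents $M$ as a Nash manifold in $\real^{2d}$. Let $\rho:X\to M$ be a Nash retraction of an open connected semi-algebraic neighbourhood. The system on $X$ with vector fields $f_\alpha\circ\rho$ and output $h\circ\rho$ has the same trajectories from $x_0$. Hence $N(d)\le2d$.

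If $d<2^5+32\cdot2^{15/4}$, the lower bound is negative. Otherwise take the largest $s$ allowed in (i). Then $d<2^{s+1}+32\cdot2^{3/4}R$, so $2^s>d/2-27R$. As $R\le d^{3/4}$, part (i) gives $N(d)\ge\frac32d-29d^{3/4}$.

\emph{(iii)} Here $2^s\ge d-32R-1$, so (i) gives $N(d)\ge2d-34R-1\ge2d-35d^{3/4}$.
\end{proof}

By \cite{NP}, the same maps $p$ have arbitrarily short shifts with local Nash realizations on open subsets of $\real^d$. The gap in Theorem~\ref{thm:main} is thus entirely global. Its topological content can be stated without reference to systems.

\begin{corollary}
For infinitely many $d$ there is a closed connected $d$-manifold $Y$ with the following property. If the total space of a smooth fibre bundle over $Y$ with non-empty fibre immerses in $\real^n$, then $n\ge2d-O(d^{3/4})$.
\end{corollary}
\begin{proof}
Take the manifolds $Y$ used for Theorem~\ref{thm:main}(iii), for which $j=\dim Y-O((\dim Y)^{3/4})$. The total space $X$ of the normal bundle of the immersion is a parallelizable $n$-manifold. The projection $X\to Y$ is a surjective submersion with the homotopy lifting property, so Proposition~\ref{prop:obs} applies.
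\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section*{Conclusions}

The dimension formula for local Nash realizations cannot be made global on Euclidean state-spaces at any cost below a factor of two. This remains so with two input values and a scalar output, and even if arbitrary smooth models with redundant variables are admitted. For response maps globally realized on a Nash manifold, a factor of two is enough.

We have not shown that $N(d)/d$ tends to two along all integers. For $d$ just below a power of two, our lower bound is only about $\frac32d$. We also do not know the true size of the error term $d^{3/4}$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix

These are the classical results used above.

\begin{theorem}\label{thm:nash}
\cite{BCR,Shiota,Whitney}
Every closed connected smooth manifold is diffeomorphic to a Nash manifold. Every Nash manifold in $\real^n$ is a Nash retract of an open semi-algebraic neighbourhood. Every non-compact Nash manifold is Nash diffeomorphic to the interior of a compact Nash manifold with boundary. Every compact smooth manifold of dimension $d\ge1$ embeds smoothly in $\real^{2d}$.
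\end{theorem}

\begin{theorem}\label{thm:thom}
\cite{Thom}
The spectrum $MO$ is a wedge of mod $2$ Eilenberg--Mac\,Lane spectra. Consequently, let a linear functional on $H^k(MO\wedge\RP^\infty_+)$ vanish on the images of all $\Sq^l$, $l>0$. Then there are a closed $k$-manifold $Q$ and a class $x_Q\in H^1(Q)$ such that the functional is
\[\tau c\otimes x^l\mapsto\langle\nu_Q^*(c)\,x_Q^l,[Q]\rangle.\]
\end{theorem}

\begin{theorem}\label{thm:em}
\cite{EM}
Let $(Z,Z')$ be a pair of finite complexes with a map to a simply connected complex $T$ of finite type, and let $(F,F')$ be the pair of homotopy fibres. There is a natural spectral sequence, converging to $H^*(F,F')$, with
\[E_2^{-s,t}=\operatorname{Tor}_{s,t}^{H^*(T)}(H^*(Z,Z'),\F)\]
in total degree $t-s$.
\end{theorem}

The version for pairs follows from the absolute one by the five lemma, applied to the bar constructions on cochains.

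\begin{theorem}\label{thm:susp}
\cite[Chapter VIII]{Whitehead}
If $F$ is $(\kappa-1)$-connected and $\kappa\ge2$, then the homology suspension $\tilde H_{i-1}(\Omega F)\to\tilde H_i(F)$ is bijective for $i\le2\kappa-2$.
\end{theorem}

\begin{theorem}\label{thm:surgery}
\cite[Chapter 1]{Wall}
Let $M$ be a closed connected manifold of dimension at least $2\kappa$. Finitely many surgeries on spheres of dimension less than $\kappa$ turn $M$ into a manifold whose stable normal map to $BO$ is $\kappa$-connected.
\end{theorem}

\end{document}
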